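\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Asymptotically periodic firing of the refractory neuron: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
A refractory neuron whose last spike occurred at time $x$ fires at time $t$ with intensity $s(t)r(t-x)$. Suppose that the input $s\ge0$ is periodic with finite positive mean, and that the refractory function $r\ge0$ is non-decreasing and not identically zero. The main result of Aalto, Reimann and Saksman, which rests on Thorisson's theory of periodic regeneration, says that the firing rate approaches a periodic density. Up to an explicit factor this density is the fixed point of an integral operator whose iterates converge geometrically.

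We give a short proof that uses only elementary integration theory. From the renewal equation we subtract a delayed multiple of the identity which says that there is exactly one most recent spike. The new kernel has $L^1$-norm less than one, and the periodic output and its normalization follow by summing a telescoping series. Neither $s$ nor $r$ has to be bounded or continuous. The same estimate gives an exponential rate in $L^1$, and also pointwise if $r$ grows at most polynomially.

\section{Introduction}

The aim of this note is to explain, as directly as possible, why a neuron driven by a periodic signal settles into a periodic firing rate. The question comes from the auditory nerve, where a steady tone produces a periodic stimulus and each spike is followed by a time of reduced excitability. Without this refractory effect the output rate equals the input. With it, the rate depends on the earlier spikes, and one has to show that this memory fades.

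Aalto, Reimann and Saksman \cite{ARS} formulate the answer in two theorems. The first concerns the phases of successive spikes: their distribution converges geometrically to a fixed point. The second concerns real time: the firing rate approaches this fixed point divided by the mean interspike interval. They prove the first with Dobrushin's coefficient and Banach's fixed point theorem. The second, which is the harder one, they quote from Thorisson \cite{Th}.

Here both are proved from the definitions. The key fact is that the firing rates of two neurons started at different times differ by an integrable function on the whole line. It follows from a single kernel estimate. When the starting times are one period apart, the periodization of this difference is the desired output. The complete argument is Appendix 1.

The remaining appendices are supplements. Appendix 2 gives the rate of convergence. Appendix 3 gives a brief standard proof of the periodicity theorem of \cite{ARS} for the integrate-and-fire neuron with non-zero input.

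\section{Renewal processes with periodic input}

Thorisson's theory covers regenerative processes that are much more general than the neuron considered here. For models given by a hazard rate, convergence to a periodic regime has also been proved with relative entropy \cite{MMP}. The shortest proofs known to us apply Doeblin's condition to the age, that is, the time since the last spike. See Gabriel \cite{Ga} and Ca\~nizo and Yolda\c{s} \cite{CY} for equations without periodic forcing, and Bansaye, Cloez and Gabriel \cite[Theorem 3.17]{BCG} for bounded periodic rates.

Closest to our statements is Cormier \cite[Sections 4 and 5]{Co}, who treats continuous hazards lying between two positive constants. He applies Doeblin's theorem to the chain of phases, builds from its invariant law a periodic age distribution, and checks that this distribution is invariant. He then applies Doeblin's theorem again, to the ages sampled once per period, and passes from the age distribution back to the firing rate. Our proof works with the firing rate alone. It needs no age process, no coupling and no fixed point theorem. It also covers absolute refractory periods, inputs that vanish on part of the period, and unbounded $s$ and $r$ without a separate argument.

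Several ingredients have a history. The identity for the most recent spike is the usual normalization of the population equation \cite{GK}. For a step function hazard it has been used by itself, under smallness conditions, to obtain a contraction; see \cite[Section 4.5.2]{CR}. Schwalger, Deger and Gerstner \cite{SDG} add a multiple of the defect in this identity to the renewal equation, as a stabilizing correction for finite populations. Deducing a renewal theorem from the summability of successive differences goes back to Erd\H{o}s, Feller and Pollard \cite{EFP}. The last step of Appendix 1 is Doeblin's contraction, as in \cite{ARS}. What we have not found elsewhere is the delayed subtraction, with the estimate of the resulting signed kernel in Lemma \ref{kernel}.

\section{The refractory neuron}

\subsection{The model}

Throughout we make the following assumption.
\begin{itemize}
\item[(H)] The input $s:\R\to[0,\infty)$ is measurable and $1$-periodic, and $\bar s:=\int_0^1s(t)\,dt$ is finite and positive. The refractory function $r:\R\to[0,\infty)$ is non-decreasing, vanishes on $(-\infty,0)$, and is not identically zero.
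\end{itemize}
For periodic input these are the hypotheses of \cite[Section 4.1]{ARS}. The condition $\int_x^\infty s(t)r(t-x)\,dt=\infty$ imposed there means exactly that $\bar s>0$ and $r\not\equiv0$.

After a spike at $x$, the probability of silence up to time $t\geq x$ and the density of the next spike are
$$
S(x,t)=\exp\Big(-\int_x^ts(u)r(u-x)\,du\Big),\qquad p(x,t)=s(t)r(t-x)S(x,t).
$$
Both are set equal to zero for $t<x$. Thus $\int_t^\infty p(x,v)\,dv=S(x,t)$ for $t\ge x$. Integrals without limits are taken over $\R$. The expected waiting time is
$$
E(x)=\int(t-x)p(x,t)\,dt=\int S(x,t)\,dt .
$$

\subsection{The firing rate}

The spike times $x=t_0<t_1<\dots$ form a Markov chain with transition density $p$. The density of $t_n$ is given by $p_1=p$ and $p_{n+1}(x,t)=\int p_n(x,u)p(u,t)\,du$. The instantaneous firing rate is
$$
q(x,t)=\sum_{n\ge1}p_n(x,t).
$$
The functions $S$, $p$ and $q$ are unchanged when both arguments are increased by $1$. In particular $E$ is $1$-periodic.

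\subsection{Periodic input}

The phase of one spike determines the law of the phase of the next through
$$
\tilde p(x,t)=\sum_{j\in\Z}p(x,t+j),\qquad \tilde Tf(t)=\int_0^1\tilde p(x,t)f(x)\,dx .
$$
The kernel $\tilde p$ is $1$-periodic in each variable, and $\int_0^1\tilde p(x,t)\,dt=1$. We identify functions in $L^1(0,1)$ with their periodic extensions.

\begin{theorem}\label{fixed}
Assume {\rm (H)}. Then $\tilde T$ has exactly one fixed point $\tilde q\in L^1(0,1)$ with $\int_0^1\tilde q=1$, and $\tilde q\ge0$. There is $\theta<1$ such that
$$
\|\tilde T^nf-\tilde q\|_{L^1(0,1)}\le\theta^n\|f-\tilde q\|_{L^1(0,1)},\qquad n\ge1,
$$
for every $f\in L^1(0,1)$ with $\int_0^1f=1$.
\end{theorem}

\begin{theorem}\label{limit}
Assume {\rm (H)}. Then $m=\int_0^1E(x)\tilde q(x)\,dx$ is finite and positive, and the periodic density $q=\tilde q/m$ satisfies
$$
\lim_{n\to\infty}\int_n^{n+1}|q(x,t)-q(t)|\,dt=0\qquad\text{for every }x\in\R .
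$$
\end{theorem}

These are Theorems 4.1 and 4.2 of \cite{ARS}, where $m<\infty$ is a hypothesis. (The limit formula is printed there with $\tilde q$ in place of $q$, an evident misprint.) Both are proved in Appendix 1.

The pointwise limit of $q(x,t)$ as $x\to-\infty$ is also quoted in \cite{ARS} from \cite{Th}. The next theorem recovers it with a rate, under the growth condition on $r$ made in \cite[Section 4.4]{ARS}. The proof is in Appendix 2.

\begin{theorem}\label{rate}
Assume {\rm (H)}. There are $C,\gamma>0$, depending only on $s$ and $r$, such that
\begin{equation}\label{weighted}
\int\e^{\gamma(t-x)}|q(x,t)-q(t)|\,dt\le C\qquad\text{for every }x\in\R .
\end{equation}
If moreover $r$ grows at most polynomially, then, after changing $q$ on a null set,
$$
|q(x,t)-q(t)|\le C\,s(t)\,\e^{-\gamma(t-x)}\qquad\text{for all }t\ge x .
$$
\end{theorem}

\subsection{Constant input}

Let $s\equiv A>0$. Then $p(x,t)$ depends only on $t-x$, so $\tilde q=1$ and $E$ is constant. For an absolute refractory period, $r=\one_{[\rho,\infty)}$, we have $E=\rho+1/A$, and the firing rate tends to $A/(1+A\rho)$. This is the formula obtained by Fourier analysis in \cite[Appendix 1]{ARS}.

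\section{The integrate-and-fire neuron}

The second model of \cite{ARS} has states $1,\dots,K$. Excitation, at rate $s_+(t)$, moves state $j>1$ to $j-1$, and moves state $1$ to $K$ with the emission of a spike. Inhibition, at rate $s_-(t)$, moves $j<K$ to $j+1$. The distribution of the state solves $v'=Q(t)v$, where $Q_{lj}(t)$ is the rate from $j$ to $l\ne j$ and the columns of $Q$ sum to zero. For $l\neq j$ write $j\to l$ if $\int_0^1Q_{lj}(t)\,dt>0$.

\begin{theorem}\label{if}
Let $Q(t)$ be a $1$-periodic, locally integrable $K\times K$ matrix with non-negative off-diagonal entries and zero column sums. Suppose that some state can be reached from every other state along arrows $j\to l$. Then $v'=Qv$ has exactly one $1$-periodic solution whose components sum to $1$. This solution is non-negative, and every solution starting from a probability vector approaches it exponentially.
\end{theorem}

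For the neuron the hypothesis holds whenever $\int_0^1(s_++s_-)>0$, since state $K$ can then be reached from all the others. It also holds under the cyclic condition of \cite[Theorem 6.5]{ARS}. Some hypothesis of this kind is needed, as $Q=0$ shows. The proof is in Appendix 3.

\section{Proofs of the theorems}

\section*{Appendix 1}

Fix an integer $a\ge1$ with $a\bar s\,r(a)\ge2$, and put
$$
b=\e^{-2a\bar s\,r(2a)},\qquad c=b\,r(a),\qquad\beta=\bar s\,r(a).
$$
Since $r$ is non-decreasing and $s$ has integral $\bar s$ over every unit interval,
\begin{align}
S(u,t)&\ge b &&\text{for }u\le t\le u+2a,\label{Slow}\\
p(u,t)&\ge c\,s(t) &&\text{for }u+a\le t\le u+2a,\label{plow}\\
S(u,t)&\le\e^{-\beta(t-u-a-1)} &&\text{for }t\ge u.\label{Sup}
\end{align}
By \eqref{Sup}, $E$ is bounded. Let $U_x(du)=\delta_x(du)+q(x,u)\,du$ be the sum of the laws of $t_0,t_1,\dots$

\begin{lemma}\label{identities}
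The measure $U_x$ is locally finite, and for all $t$
\begin{align}
\int p(u,t)\,U_x(du)&=q(x,t),\label{renewal}\\
\int S(u,t)\,U_x(du)&=\one_{[x,\infty)}(t).\label{last}
\end{align}
\end{lemma}

\begin{proof}
Summing the recursion for $p_n$ gives \eqref{renewal}. The left side of \eqref{last} equals $\sum_{n\ge0}\Pb(t_n\le t<t_{n+1})\le1$, so \eqref{Slow} gives $U_x([t-1,t])\le1/b$. Therefore $\sum_n\Pb(t_n\le t)<\infty$, and the first series telescopes to $\Pb(t_0\le t)$.
\end{proof}

In particular $q(x,t)$ is finite. Now take \eqref{last} at time $t-a$, multiply it by $c\,s(t)$, and subtract it from \eqref{renewal}. The result is
\begin{equation}\label{new}
q(x,t)=c\,s(t)\one_{[x+a,\infty)}(t)+\int k(u,t)\,U_x(du),
\end{equation}
where
$$
k(u,t)=p(u,t)-c\,s(t)S(u,t-a).
$$
The kernel $p$ has mass one. The subtraction makes the mass smaller, even in absolute value.

\begin{lemma}\label{kernel}
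For every $u$ we have $\int|k(u,t)|\,dt\le1-b^2$.
\end{lemma}

\begin{proof}
For $t<u+a$ we have $k=p$, and for $u+a\le t\le u+2a$ we have $k\ge0$ by \eqref{plow}. For $t>u+2a$ we use the triangle inequality. As $s(t+a)=s(t)$, this gives
$$
\int|k(u,t)|\,dt\le1-c\int_u^{u+a}s(t)S(u,t)\,dt+c\int_{u+a}^\infty s(t)S(u,t)\,dt .
$$
The first integral on the right is at least $a\bar s\,S(u,u+a)\ge2S(u,u+a)/r(a)$. In the second, $s(t)S(u,t)\le p(u,t)/r(a)$, so that integral is at most $S(u,u+a)/r(a)$. The right side is therefore at most $1-b\,S(u,u+a)\le1-b^2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{fixed} and \ref{limit}]
\emph{Step 1: two firing rates differ by an integrable function.} Let $x\le y$ and $g=q(x,\cdot)-q(y,\cdot)$. By \eqref{new},
\begin{equation}\label{difference}
g(t)=h(t)+\int k(u,t)g(u)\,du,
\end{equation}
where $h=k(x,\cdot)-k(y,\cdot)+c\,s\,\one_{[x+a,y+a)}\in L^1(\R)$. Since $k(u,t)=0$ for $u>t$, Lemma \ref{kernel} gives, for every $N$,
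$$
\int_{-\infty}^N|g|\le\|h\|_1+(1-b^2)\int_{-\infty}^N|g| .
$$
These integrals are finite, because $g$ is locally integrable and vanishes to the left of $x$. Hence $\|g\|_1\le b^{-2}\|h\|_1<\infty$.

\smallskip
\emph{Step 2: the limit.} Take $x=0$ and $y=1$, so that $g(t)=q(0,t)-q(0,t-1)$, and define
$$
q(t)=\sum_{j\in\Z}g(t+j).
$$
By Step 1 the series converges absolutely in $L^1(0,1)$. Its partial sum over $j\le n$ is $q(0,t+n)$. Thus $q$ is periodic and non-negative, and $\int_n^{n+1}|q(0,t)-q(t)|\,dt\to0$. The same holds with any starting time $x$ in place of $0$, since $q(x,\cdot)-q(0,\cdot)\in L^1(\R)$.

\smallskip
\emph{Step 3: identification of the limit.} For the same $g$, Lemma \ref{identities} gives
\begin{align*}
g(t)&=p(0,t)-p(1,t)+\int p(u,t)g(u)\,du,\\
\one_{[0,1)}(t)&=S(0,t)-S(1,t)+\int S(u,t)g(u)\,du .
\end{align*}
Sum the first line over the integer translates of $t$, and integrate the second over $t$. Fubini's theorem applies because $g\in L^1(\R)$ and $E$ is bounded. Since $\tilde p(\cdot,t)$ and $E$ are periodic, the terms at $0$ and $1$ cancel, and we are left with
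$$
q(t)=\int\tilde p(u,t)g(u)\,du=\tilde Tq(t),\qquad 1=\int E(u)g(u)\,du=\int_0^1E(u)q(u)\,du .
$$
So $q\ne0$, and $\tilde q=q/\int_0^1q$ is a non-negative normalized fixed point. For it, $m=1/\int_0^1q\in(0,\infty)$ and $q=\tilde q/m$.

\smallskip
\emph{Step 4: the iteration.} Some integer translate of $t$ lies in $[x+a,x+2a]$, so \eqref{plow} gives $\tilde p(x,t)\ge c\,s(t)$. If $\int_0^1w=0$, then $\int_0^1\tilde Tw=0$ and
$$
\tilde Tw(t)=\int_0^1\big(\tilde p(x,t)-c\,s(t)\big)w(x)\,dx .
$$
This kernel is non-negative with mass $\theta=1-c\bar s<1$, so $\|\tilde Tw\|_1\le\theta\|w\|_1$. Iterating with $w=f-\tilde q$ gives the estimate of Theorem \ref{fixed}, and with it the uniqueness of $\tilde q$.
\end{proof}

\noindent Remark. If $t_0$ is random with law $\mu$, the rate of the later spikes is $\int q(x,t)\,\mu(dx)$. It has the same limit in the sense of Theorem \ref{limit}, by dominated convergence and the bound $\int_n^{n+1}q(x,t)\,dt\le1/b$.

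\section*{Appendix 2}

\begin{proof}[Proof of Theorem \ref{rate}]
We repeat Step 1 with a weight. Constants $C_i$ depend only on $s$ and $r$. By \eqref{Sup} and the periodicity of $s$, we have $\int_{u+v}^\infty|k(u,t)|\,dt\le C_1\e^{-\beta v}$ for $v\ge0$. Hence $\int|k(u,t)|\e^{\beta(t-u)/2}\,dt\le C_2$. Choose $0<\varepsilon\le1$ with $\varepsilon C_2\le b^2/2$, and put $\gamma=\varepsilon\beta/2$. By convexity $\e^{\gamma v}\le1+\varepsilon\e^{\beta v/2}$, so Lemma \ref{kernel} gives
$$
\int|k(u,t)|\,\e^{\gamma(t-u)}\,dt\le1-b^2/2 .
$$
Multiply \eqref{difference}, with $y=x+1$, by $\e^{\gamma(t-x)}$ and argue as in Step 1. This yields, for every $x$,
$$
\int\e^{\gamma(t-x)}|q(x,t)-q(x+1,t)|\,dt\le\frac2{b^2}\Big(1+\e^\gamma+c\bar s\,\e^{\gamma(a+1)}\Big)=:C_3 .
$$
By Theorem \ref{limit}, $q(x-j,t)=q(x,t+j)$ tends to $q(t)$ locally in $L^1$ as $j\to\infty$. Thus
$$
q(t)-q(x,t)=\sum_{j\ge1}\big(q(x-j,t)-q(x-j+1,t)\big),
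$$
and \eqref{weighted} follows with the bound $C_4=C_3\sum_{j\ge1}\e^{-\gamma j}$.

If $r$ grows at most polynomially, \eqref{Sup} gives $p(u,t)\le C_5\,s(t)\e^{-\gamma(t-u)}$. The equation $q=\tilde Tq$ says that $q(t)=\int p(u,t)q(u)\,du$ for almost every $t$. The right side is finite and periodic, and we take it as the value of $q$ at every $t$. Subtracting this from \eqref{renewal}, we get
\begin{align*}
|q(x,t)-q(t)|&\le p(x,t)+\int p(u,t)\,|q(x,u)-q(u)|\,du\\
&\le C_5(1+C_4)\,s(t)\,\e^{-\gamma(t-x)} .\qedhere
\end{align*}
\end{proof}

\section*{Appendix 3}

\begin{proof}[Proof of Theorem \ref{if}]
Let $\Phi'=Q\Phi$ with $\Phi(0)=I$. The columns of $\Phi(t)$ sum to $1$. Put $\lambda(t)=\max_j|Q_{jj}(t)|$, so that $B=Q+\lambda I$ has non-negative entries. The matrix $\Psi(t)=\e^{\int_0^t\lambda}\Phi(t)$ solves $\Psi'=B\Psi$. All terms of its Peano--Baker series are non-negative, so $\Psi(t)\ge I+\int_0^tB$ entrywise for $t\ge0$.

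Hence $\Phi(t)$ is stochastic, and $F=\Phi(1)$ has $F_{lj}>0$ whenever $l=j$ or $j\to l$. By hypothesis, some row of $F^K$ therefore has all its entries at least $\eta>0$. Subtracting $\eta$ from this row, as in Step 4, shows that $\|F^Kw\|_1\le(1-\eta)\|w\|_1$ whenever $\sum_jw_j=0$.

The columns of $F-I$ sum to zero, so $F\pi=\pi$ for some $\pi\ne0$. The last inequality excludes $\sum_j\pi_j=0$, and we normalize the sum to $1$. The solution $\Phi(t)\pi$ is periodic. Since $\Phi(t)=\Phi(t-nK)F^{nK}$, every $v$ with $\sum_jv_j=1$ satisfies
$$
\|\Phi(t)v-\Phi(t)\pi\|_1\le(1-\eta)^{n}\|v-\pi\|_1\qquad\text{for }t\ge nK,\ n\geq1 .
$$
This proves convergence and uniqueness. Taking $v\ge0$ shows that $\pi=\lim_n F^nv\ge0$.
\end{proof}

\end{document}
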